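# Distribution-Free Criteria for Independent Component Analysis with Any Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) describes observations as $\mathbf Y=\mathbf A\mathbf X$, where the sources are independent and their laws are unknown. When $\mathbf A$ is square, it can be tested without knowing these laws, by unmixing the data and measuring dependence. With more sources than sensors the data cannot be unmixed. We determine what replaces this step in the noise-free model, for every $d\times m$ matrix $\mathbf A$ of rank $d\ge2$.

First, every bounded statistic with mean zero for all source densities is, almost everywhere, a finite sum of differences $g(\Lambda\mathbf Y)-g(\Lambda'\mathbf Y)$, where $\Lambda\mathbf Y$ and $\Lambda'\mathbf Y$ are identically distributed linear statistics. This describes all exactly similar tests. Such a test with power above its level against some density exists at sample size $n$ if and only if two different $n$-point multisets have the same projections on the columns of $\mathbf A$.

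Second, for every $q\ge0$, we give an exact geometric formula for the least order of a nontrivial U-statistic that is integrable under $q$ moments and has mean zero throughout the model. For almost every $\mathbf A$, this order is at most $2\lfloor q\rfloor+1$ when $m<\binom{2\lfloor q\rfloor+d}{d-1}$. Beyond that point it grows exponentially in $m$, for fixed $d$ and $q$. The lower bounds concern exact unbiasedness and do not restrict consistent estimation.

# Chapter 1. Introduction

A distance-based method for ICA relies on a statistic whose behavior at the true mixing matrix is known although the source laws are not. In this chapter we make that requirement precise, review earlier work, and outline our results.

## 1.1 Model Overview

Suppose that $m$ speakers are recorded by $d$ microphones at $n$ instants. The recordings form the matrix

$$\mathbf Y=\mathbf A\mathbf X\in\mathbb R^{d\times n}. \tag{1}$$

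The entries of $\mathbf X\in\mathbb R^{m\times n}$ are independent, and those in each row share an unknown law. We write $a_1,\dots,a_m$ for the columns of $\mathbf A$ and $Y_1,\dots,Y_n$ for those of $\mathbf Y$.

For $m=d$, Basu (2025) compares the joint empirical distribution function of the unmixed data with the product of its marginals. For $d=2$ and a fixed weight, the criterion has a bounded kernel of order four whose mean vanishes at the true matrix for all source laws. A rank version is used to construct confidence regions. That thesis leaves non-square systems aside, and identifies the cost of its U-statistic as its main limitation.

Two questions follow. What are all the statistics with this invariance, when $\mathbf A$ need not be invertible? How small can their order be, and how much do moment assumptions reduce it?

## 1.2 Basic Assumptions and Definitions

Throughout, $\mathbf A$ has rank $d\ge2$. The *model* consists of the laws (1) whose sources have densities.

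**Kernels.** A kernel of order $n$ is a measurable function $h:\mathbb R^{d\times n}\to\mathbb R$. It is *$q$-admissible*, for $q\ge0$, if

$$|h(y)|\le C\prod_{i=1}^n(1+|y_i|)^q. \tag{2}$$

Up to a null set, this says that $h$ is integrable under IID sampling from every density with a finite $q$-th moment (Appendix A.1).

Such a kernel is *null* if $\mathbb Eh(\mathbf Y)=0$ for all source densities with finite $q$-th moments. It is *trivial* if its average over column permutations vanishes almost everywhere, so that its U-statistic is zero. We study

$$N_q(\mathbf A)=\text{the least order of a nontrivial, $q$-admissible null kernel}.$$

**Switching pairs.** For $t,t'\in\mathbb R^{d\times n}$, write $t\sim t'$ if, for every $j$, the lists $(a_j\cdot t_i)_{i\le n}$ and $(a_j\cdot t_i')_{i\le n}$ agree up to order. If in addition $t'$ is not a column permutation of $t$, we call $(t,t')$ a *switching pair* of size $n$. Let $\psi(\mathbf A)$ be the least size of a switching pair.

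Such pairs always exist. For nonzero $u_1,\dots,u_g\in\mathbb R^d$, with $\epsilon_u$ the point mass at $u$, put

$$\mu=(\epsilon_0-\epsilon_{u_1})*\cdots*(\epsilon_0-\epsilon_{u_g}). \tag{3}$$

This signed measure is nonzero, since its Fourier transform is a product of nonzero analytic functions. Its projection on $a_j$ vanishes whenever $a_j$ is orthogonal to one of the vectors $u_l$. If this holds for every $j$, the positive and negative parts of $\mu$ form a switching pair of size at most $2^{g-1}$.

**Ghosts.** A *form* is a real homogeneous polynomial on $\mathbb R^d$. A *ghost of degree $s\ge1$* is a finite nonempty set $T\subset\mathbb R^d$, with a nonzero form $F_z$ of degree $s$ for each $z\in T$, such that

$$\sum_{z\in T:\ a_j\cdot z=c}F_z(a_j)=0\qquad\text{for all }j\le m,\ c\in\mathbb R. \tag{4}$$

Its *cost* is $s|T|$. A one-point ghost amounts to a nonzero form vanishing at all columns of $\mathbf A$. Let $\delta(\mathbf A)$ be the least degree of such a form. The rank assumption gives $\delta(\mathbf A)\ge2$.

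## 1.3 Established Results

### 1.3.1 Similar Tests and Completeness

For square $\mathbf A$, the sources can be recovered and their order statistics are complete (Halmos, 1946; Fraser, 1954). Every similar test is then a permutation test (Lehmann & Stein, 1949; Bell & Doksum, 1967). Rank procedures for square ICA were developed by Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015). When $m>d$, the order statistics of the sources are unobserved, and one cannot condition on them.

The description of all similar tests is a central theme of Linnik (1968). Hoeffding (1977) and Mattner (1993) exhibit models in which bounded and unbounded unbiased estimators of zero behave differently. Lei and Bickel (2021) construct exact regression tests from identically distributed linear statistics. Our first theorem shows that, in ICA, devices of this last kind account for all similar tests.

### 1.3.2 Overcomplete ICA

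Identifiability for $m>d$ is treated by Kagan, Linnik, and Rao (1973) and by Wang and Seigal (2026). Estimation methods often use cumulants, or derivatives of the logarithm of the characteristic function (Yeredor, 2000; Comon & Rajih, 2006). Our unbounded kernels use those derivatives and the formula of Good (1975). We determine how few moments they need and prove that, together with switching pairs, they attain the least possible order.

### 1.3.3 Discrete Tomography

Switching pairs go back to Lorentz (1949), to whom (3) is attributed, and Rényi (1952); see Alpers and Larman (2015). For generic planar directions, Matoušek, Přívětivý, and Škovroň (2008) proved the lower bound $2^{\Omega(m/\log m)}$ on their size. Higher dimensions are studied by Dym et al. (2025) and Lester and Sørensen (2026).

We need an estimate that also covers ghosts, and prove one in Chapter 4. No priority is claimed for its consequence for switching pairs alone.

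## 1.4 Proposed Approach

We convert the condition of zero mean into a functional equation over a finite group. Bounded solutions are described by averaging. Solutions of polynomial growth are reduced to polynomials by Fourier localization.

### Organization

**Chapter 2** represents every bounded null kernel through linear statistics and derives the consequences for testing.

**Chapter 3** proves, for every $\mathbf A$ of rank $d$ and every $q\ge0$, that

$$N_q(\mathbf A)=\min\{\psi(\mathbf A),\,\omega_q(\mathbf A)\}. \tag{5}$$

Here $\omega_q(\mathbf A)$ is the least cost of a ghost satisfying

$$s\le2q,\qquad\text{or}\qquad |T|=1\ \text{ and }\ s\le2\lfloor q\rfloor+1, \tag{6}$$

and is infinite if there is none.

**Chapter 4** estimates (5) for almost every $\mathbf A$. **Chapter 5** discusses limitations.

# Chapter 2. Analysis of Bounded Null Kernels

In this chapter we describe all bounded null kernels, and hence all similar tests.

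Let $G=(S_n)^m$ act on $\mathbb R^{m\times n}$ by permuting each row separately. The action is orthogonal for the entrywise inner product $\langle\cdot,\cdot\rangle$ and preserves the law of $\mathbf X$. Moreover, $t\sim t'$ exactly when $\mathbf A^\top t'=\sigma\mathbf A^\top t$ for some $\sigma\in G$.

## 2.1 Preliminaries

The first lemma is the classical polarization argument.

**Lemma 2.1.1.** *For a $q$-admissible kernel $h$, the following are equivalent:*

1. *$h$ is null;*
2. *$\mathbb Eh(\mathbf Y)=0$ for all compactly supported source densities;*
3. *for almost every $x\in\mathbb R^{m\times n}$,*

$$\sum_{\sigma\in G}h(\mathbf A\sigma x)=0. \tag{7}$$

*Proof.* Let $H$ be the left side of (7). Then $\mathbb EH(\mathbf X)=|G|\,\mathbb Eh(\mathbf Y)$, so the third statement implies the first. The first implies the second.

Assume the second. Take the $j$-th density proportional to $\sum_{i\le n}c_{ji}\mathbf 1_{I_{ji}}$, with bounded intervals $I_{ji}$ and $c_{ji}>0$. After clearing normalizing constants, $\mathbb EH(\mathbf X)$ is a polynomial in the $c_{ji}$ that vanishes identically. Its coefficient of $\prod c_{ji}$ is $|G|\int_{\prod I_{ji}}H$. Thus $H$ integrates to zero over every box, and (7) follows. ■

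The same argument, with one density on $\mathbb R^d$, shows that a bounded kernel is trivial exactly when its mean is zero under IID sampling from every density.

The next lemma uses averaging, as in the theory of periodic decompositions (Laczkovich & Révész, 1989).

**Lemma 2.1.2.** *Let $K_1,\dots,K_p$ be subspaces of $\mathbb R^N$. Suppose that $h_i\in L^\infty(\mathbb R^N)$ is invariant under translations by $K_i$, and that $\sum_ih_i=0$. Then there are $g_{il}=-g_{li}\in L^\infty(\mathbb R^N)$, invariant under $K_i+K_l$, such that $h_i=\sum_lg_{il}$ for every $i$.*

*Proof.* The case $p=1$ is immediate. For $p>1$, let $\gamma_R$ be the centered Gaussian measure on $K_p$ with covariance $R$ times the identity. Along some sequence $R\to\infty$, each $h_i*\gamma_R$ with $i<p$ has a weak-$*$ limit $g_{ip}$.

This limit inherits invariance under $K_i$. It is also invariant under $K_p$, because the total variation distance between $\gamma_R$ and any fixed translate within $K_p$ tends to zero.

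Since $h_p*\gamma_R=h_p$, we have $h_p=-\sum_{i<p}g_{ip}$. Hence the $K_i$-invariant functions $h_i-g_{ip}$, $i<p$, sum to zero. Apply induction to them, and put $g_{pi}=-g_{ip}$ and $g_{pp}=0$. ■

## 2.2 Representation by Linear Statistics

For $\sigma\in G$, choose a basis $(t^{\nu},t'^{\nu})_\nu$ of the linear space

$$E_\sigma=\{(t,t'):\mathbf A^\top t'=\sigma\mathbf A^\top t\},$$

and define $\Lambda_\sigma y=(\langle t^\nu,y\rangle)_\nu$ and $\Lambda'_\sigma y=(\langle t'^\nu,y\rangle)_\nu$. Orthogonality of $\sigma$ gives

$$\Lambda'_\sigma\mathbf A\sigma x=\Lambda_\sigma\mathbf Ax. \tag{8}$$

The observable vectors $\Lambda_\sigma\mathbf Y$ and $\Lambda_\sigma'\mathbf Y$ therefore have the same law, whatever the source laws.

**Theorem 2.2.1.** *A bounded kernel $h$ is null if and only if there are bounded Borel functions $g_\sigma$ such that*

$$h(y)=\sum_{\sigma\in G}\big[g_\sigma(\Lambda_\sigma y)-g_\sigma(\Lambda'_\sigma y)\big]\qquad\text{for almost every }y. \tag{9}$$

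*Proof.* Sufficiency follows from (8), since $\mathbf Y$ has a density under the model.

For necessity, let $K=\{x:\mathbf Ax=0\}$. The function $h(\mathbf A\sigma x)$ is invariant under $\sigma^{-1}K$. By the two lemmas,

$$h(\mathbf A\sigma x)=\sum_{\rho\in G}g_{\sigma\rho}(x),$$

where $g_{\sigma\rho}=-g_{\rho\sigma}$ is bounded and invariant under $\sigma^{-1}K+\rho^{-1}K$. Replace $x$ by $\sigma^{-1}x$, average over $\sigma$, and use antisymmetry:

$$h(\mathbf Ax)=\frac1{2|G|}\sum_{\sigma,\rho}\big[g_{\sigma\rho}(\sigma^{-1}x)-g_{\sigma\rho}(\rho^{-1}x)\big].$$

Fix one summand and put $\pi=\rho\sigma^{-1}$. The function $u(x)=g_{\sigma\rho}(\sigma^{-1}x)$ is invariant under $K+\pi^{-1}K$. The orthogonal complement of this space is

$$K^\perp\cap\pi^{-1}K^\perp=\{\mathbf A^\top t:(t,t')\in E_\pi\}.$$

Hence $u(x)=g(\Lambda_\pi\mathbf Ax)$ almost everywhere, for some bounded Borel $g$. By (8), the other term of the summand is $u(\pi^{-1}x)=g(\Lambda'_\pi\mathbf Ax)$.

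Collect the summands with the same $\pi$. Since $x\mapsto\mathbf Ax$ is a linear surjection, we obtain (9). ■

When $m=d$, the maps $\Lambda_\sigma$ are invertible and (9) reduces to the permutation principle.

## 2.3 Tests for the Mixing Matrix

Fix $0<\alpha<1$ and allow randomized tests. A test is *similar* if it rejects with probability exactly $\alpha$ throughout the model. It is *unbiased* if this probability is at most $\alpha$ on the model and at least $\alpha$ under IID sampling from every other density on $\mathbb R^d$.

**Corollary 2.3.1.**

1. *Let $Q$ be a law on $\mathbb R^d$ with a density and characteristic function $\varphi$. Every similar test based on $n$ observations has power exactly $\alpha$ at $Q$ if and only if*
$$\prod_{i\le n}\varphi(t_i)=\prod_{i\le n}\varphi(t'_i)\qquad\text{whenever }t\sim t'. \tag{10}$$
2. *A similar test with power above $\alpha$ against some density exists if and only if $n\ge\psi(\mathbf A)$. In particular, $N_0(\mathbf A)=\psi(\mathbf A)$.*
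3. *If $n<\psi(\mathbf A)$, every unbiased test has power $\alpha$ against every density. If $n\ge2\psi(\mathbf A)$, some unbiased test has power above $\alpha$ against some density.*

*Proof.* If (10) holds, then $\Lambda_\sigma\mathbf Y$ and $\Lambda'_\sigma\mathbf Y$ have equal characteristic functions under $Q$. Apply (9) to the test minus $\alpha$. Conversely, for $t\sim t'$ put

$$e(y)=\exp(\mathrm i\langle t,y\rangle)-\exp(\mathrm i\langle t',y\rangle).$$

For small complex $c$, the function $\alpha+\operatorname{Re}(ce)$ is a similar test. If (10) fails for this pair, some $c$ gives power above $\alpha$. This proves part 1.

For $n<\psi(\mathbf A)$, condition (10) always holds. For a switching pair, the symmetrization of $e$ is nonzero, by linear independence of exponentials. Some density therefore violates (10). Extra observations can be ignored, so part 2 follows.

Fix a switching pair of size $\psi(\mathbf A)$ and a law $Q$ with a density that violates its identity. For any $P$ in the model, $(1-\varepsilon)P+\varepsilon Q$ violates that identity for all but finitely many $\varepsilon$, since the discrepancy is a nonzero polynomial in $\varepsilon$. Thus $P$ is a total variation limit of alternatives, and every unbiased test is similar.

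Finally, evaluate $e$ on two disjoint blocks of observations, obtaining $e_1$ and $e_2$. Under every law, $\operatorname{Re}(e_1\overline{e_2})$ has mean $|\mathbb Ee|^2$. Adding a small positive multiple of it to $\alpha$ gives the required unbiased test. ■

For a confidence region, choose a switching pair for each candidate $\mathbf A$. Compute $\langle t,\cdot\rangle$ on some blocks of observations and $\langle t',\cdot\rangle$ on the others. An exact two-sample rank test, with ties broken at random, remains exact for all source laws. Inverting it gives exact coverage.

**Example.** Let the columns of $\mathbf A$ be $(1,0)^\top,(0,1)^\top,(1,1)^\top$. The points $(1,0),(0,-1),(-1,1)$ and their negatives form a switching pair. Hence $\mathbf Y_{11}-\mathbf Y_{22}-\mathbf Y_{13}+\mathbf Y_{23}$ is symmetric about zero for all source laws.

# Chapter 3. The Least Order under Moment Conditions

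Moment assumptions allow unbounded kernels, for which the averaging argument is unavailable. We first construct such kernels from ghosts. We then show that any nontrivial null kernel of order below $\psi(\mathbf A)$ produces a ghost.

## 3.1 Kernels Obtained from Ghosts

The next construction needs only about $s/2$ moments to use derivatives of order $s$. The reason is that a sample with a small sum cannot contain just one large observation.

**Lemma 3.1.1.** *A ghost satisfying (6) yields a nontrivial, $q$-admissible null kernel of order $s|T|$.*

*Proof.* Let $\zeta=e^{2\pi\mathrm i/s}$. For a form $F$ of degree $s$, let $K_F(y_1,\dots,y_s)$ be the symmetrization of $F(\sum_l\zeta^ly_l)$. Then $K_F(y,0,\dots,0)=F(y)$.

Divide $n=s|T|$ observations into blocks $y^z$ of size $s$, indexed by $z\in T$. Let $b_z$ be the sum of block $z$, and put $b=\sum_zb_z$. Define

$$h(y)=e^{-|b|^2}h_0(y),\qquad h_0(y)=\exp\Big(\mathrm i\sum_zz\cdot b_z\Big)\sum_zK_{F_z}(y^z). \tag{11}$$

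We verify the three properties for this complex kernel. Its real or imaginary part then has all three.

*Mean zero.* By Lemma 2.1.1, it suffices to consider bounded sources. Their characteristic functions $\varphi_j$ are entire, as is $\varphi(z)=\prod_j\varphi_j(a_j\cdot z)$.

Suppose $\varphi(z)\ne0$. In the Taylor expansion of $\sum_{l\le s}\log\varphi(z+\zeta^lv)$ in $v$, the terms of degrees $1,\dots,s-1$ cancel. Applying $F(\partial_v)$ to $\prod_l\varphi(z+\zeta^lv)$ at $v=0$ therefore gives Good's formula:

$$\mathbb E\big[K_F(Y_1,\dots,Y_s)\,e^{\mathrm iz\cdot(Y_1+\cdots+Y_s)}\big]=s\,\mathrm i^{-s}\varphi(z)^s\,\big(F(\partial)\log\varphi\big)(z).$$

For almost every $u\in\mathbb R^d$, the function $\varphi$ has no zero on $T+u$. For such $u$,

$$\mathbb E\big[e^{\mathrm iu\cdot b}h_0\big]=s\,\mathrm i^{-s}\Big(\prod_z\varphi(z+u)^s\Big)\sum_j\sum_zF_z(a_j)\,(\log\varphi_j)^{(s)}\big(a_j\cdot(z+u)\big).$$

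This vanishes by (4). Averaging over a Gaussian $u$ gives $\mathbb Eh=0$.

*Growth.* We have $n\ge2$, since $\delta(\mathbf A)\ge2$. Order the observations so that $|y_{(1)}|\ge|y_{(2)}|\ge\cdots$. Then

$$1+|y_{(1)}|\le n(1+|b|)(1+|y_{(2)}|). \tag{12}$$

Since $|h_0|\le C|y_{(1)}|^s$ and the Gaussian factor absorbs powers of $|b|$, the kernel is $(s/2)$-admissible. This covers $s\le2q$.

In the remaining case, $|T|=1$ and $s=2\lfloor q\rfloor+1\ge3$. The polynomial $K_F$ is symmetric and odd, so $K_F(y,-y,0,\dots,0)=0$. The mean value theorem gives

$$|K_F(y_1,\dots,y_s)|\le C|y_{(1)}|^{s-1}\big(|b|+|y_{(3)}|\big).$$

By (12), and since $\lfloor q\rfloor\ge1$, the kernel is $\lfloor q\rfloor$-admissible.

*Nontriviality.* Exponentials with distinct frequencies are linearly independent over the polynomials. In the symmetrization of $h_0$, the exponential displayed in (11) has as its coefficient a positive multiple of $\sum_zK_{F_z}(y^z)$. This polynomial is nonzero, as one sees by setting all observations but one to zero. ■

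## 3.2 Reduction to a Polynomial

Put $k=\lfloor2q\rfloor$. Replacing $\mathbf A$ by $\mathbf B\mathbf A$, with $\mathbf B$ invertible, changes none of $N_q$, $\psi$ and $\omega_q$. In proving (5), we may therefore assume that $\mathbf A\mathbf A^\top=\mathbf I$.

For $t\in\mathbb R^{d\times n}$, a *tie* is a triple $(j,i,l)$ with $i\ne l$ and $a_j\cdot t_i=a_j\cdot t_l$. Let $G_t\subset G$ be the stabilizer of $\mathbf A^\top t$. Let $W_t$ be the span of the matrices $a_j(e_i-e_l)^\top$ over all ties, where $e_1,\dots,e_n$ is the standard basis. If $t_i=t_l$, then $W_t$ contains $v(e_i-e_l)^\top$ for every $v\in\mathbb R^d$.

**Lemma 3.2.1.** *Suppose that $\mathbf A\mathbf A^\top=\mathbf I$ and that there is a nontrivial, $q$-admissible null kernel of order $n<\psi(\mathbf A)$. Then there are $t\in\mathbb R^{d\times n}$ and a nonzero real polynomial $p$ on $\mathbb R^{d\times n}$ such that:*

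1. *$p$ is invariant under the column permutations that fix $t$;*
2. *$\sum_{\rho\in G_t}p(\mathbf A\rho x)=0$ for all $x$;*
3. *$\partial_w^{k+1}p=0$ for every $w\in W_t$ of the form $v(e_i-e_l)^\top$.*

*Proof.* Symmetrize the kernel and call it $h$. Its Fourier transform $S$ is a nonzero tempered distribution, invariant under column permutations.

Choose $t\in\operatorname{supp}S$ with the fewest ties, and put $W=W_t$ and $L=W^\perp$. Every tie of a point close to $t$ is a tie of $t$. By minimality, nearby points of $\operatorname{supp}S$ have exactly the ties of $t$, and so lie in $L$.

Let $\iota(t')=\mathbf A^\top t'$. The Fourier transform of (7) reads

$$\sum_{\sigma\in G}\sigma_*\iota_*S=0, \tag{13}$$

where the stars denote push-forwards. Multiply (13) by a smooth function $\chi$ that is radial about $\iota(t)$, positive there, and supported in a small ball.

If $\sigma^{-1}\iota(t)$ is outside the range of $\iota$, the term indexed by $\sigma$ vanishes once the ball is small enough. Otherwise $\sigma^{-1}\iota(t)=\iota(t')$ with $t'\sim t$. As $n<\psi(\mathbf A)$, the matrix $t'$ is a column permutation of $t$. Hence $\sigma=\rho\pi$, where $\rho\in G_t$ and $\pi$ permutes all rows in the same way.

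Every such product has the same number of factorizations. Also, $\pi_*\iota_*S=\iota_*S$, and $\chi$ is $G_t$-invariant. Writing $h_1$ for the inverse Fourier transform of $(\chi\circ\iota)S$, we conclude that

$$\sum_{\rho\in G_t}h_1(\mathbf A\rho x)=0\qquad\text{for all }x. \tag{14}$$

The function $h_1$ is nonzero. It is the convolution of $h$ with a Schwartz function, so it satisfies (2). For a small enough ball, its Fourier transform has compact support in $L$. Thus $w\mapsto h_1(z+w)$ is a polynomial on $W$ for every $z\in L$ (Appendix A.2).

Choose $z$ for which this polynomial is nonzero. With $P_W$ and $P_L$ the orthogonal projections, set $p(y)=h_1(z+P_Wy)$. We check the three properties.

1. A column permutation fixing $t$ preserves $h_1$ and $W$, and fixes $L$ pointwise. It therefore preserves $p$.

2. Every $\rho\in G_t$ fixes $\mathbf A^\top L$ pointwise and satisfies $\mathbf A\rho x-\mathbf Ax\in W$. For $x'=x+\mathbf A^\top(z-P_L\mathbf Ax)$, this gives $\mathbf A\rho x'=z+P_W\mathbf A\rho x$. Apply (14) at $x'$.

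3. Moving along $w$ changes only two columns of the argument of $h_1$. By (2), the polynomial $\lambda\mapsto p(y+\lambda w)$ is $O(|\lambda|^{2q})$ at infinity, so its degree is at most $k$.

Finally, replace $p$ by a nonzero real or imaginary part. ■

## 3.3 Exact Formula for the Least Order

**Theorem 3.3.1.** *For every $\mathbf A$ of rank $d\ge2$ and every $q\ge0$,*

$$N_q(\mathbf A)=\min\{\psi(\mathbf A),\omega_q(\mathbf A)\}.$$

*Proof.* Corollary 2.3.1 and Lemma 3.1.1 give the upper bound. For the lower bound, suppose that a nontrivial, $q$-admissible null kernel has order $n<\psi(\mathbf A)$. We find a ghost satisfying (6) with cost at most $n$.

*Step 1: an algebra annihilated by $p$.* Normalize $\mathbf A$ and take $t$ and $p$ from Lemma 3.2.1. For real polynomials $u$ in $\tau\in\mathbb R^{d\times n}$, define $\ell(u)=(u(\partial)p)(0)$. This functional is nonzero.

Let $\mathcal R$ be the algebra of polynomials $U(\mathbf A^\top\tau)$ with $U$ invariant under $G_t$. Applying $U(\partial_x)$ at zero to property 2 shows that $\ell(\mathcal R)=0$.

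Let $\mathcal I$ be the ideal generated by the polynomials $(v\cdot(\tau_i-\tau_l))^{k+1}$ with $v(e_i-e_l)^\top\in W_t$. Property 3 gives $\ell(\mathcal I)=0$. Hence $\ell$ vanishes on the algebra $\mathcal B=\mathcal R+\mathcal I$.

*Step 2: the first missing power sum.* For each distinct column $z$ of $t$, let $n_z$ be its multiplicity, and put

$$P_{z,s}(v)=\sum_{i:\ t_i=z}(v\cdot\tau_i)^s.$$

These polynomials generate all invariants of the column permutations fixing $t$ (Appendix A.3). If they all belonged to $\mathcal B$, property 1 would force $\ell=0$.

Let $s\ge1$ be the least degree in which one of them is outside $\mathcal B$. Choose a linear functional $\lambda$ that vanishes on $\mathcal B$ but not on that power sum, and define

$$F_z(v)=\lambda(P_{z,s}(v)),\qquad T=\{z:F_z\ne0\}.$$

Each $F_z$ is a form of degree $s$, and $T$ is nonempty. By minimality of $s$, the functional $\lambda$ vanishes on all products of power sums of lower degree.

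For every $j$ and $c$, the polynomial $\sum_{i:\,a_j\cdot t_i=c}(a_j\cdot\tau_i)^s$ lies in $\mathcal R$. Applying $\lambda$ gives (4), so we have a ghost.

If $n_z<s$, then $P_{z,s}(v)$ is a polynomial in power sums of lower degree (Appendix A.3), and so $F_z=0$. Consequently

$$s|T|\le\sum_{z\in T}n_z\le n.$$

*Step 3: the degree.* If $s\le k$, we are done. Suppose $s\ge k+1$ and fix $z\in T$. For $v\in\mathbb R^d$, write $\xi_i=v\cdot\tau_i$. In each case below, we expand an element of $\mathcal I$ and discard products of power sums of lower degree.

If $s\ge k+2$, then for every $v$,

$$0=\lambda\Big(\sum_{t_i=t_l=z}(\xi_i-\xi_l)^{s-1}\xi_i\Big)=n_zF_z(v),$$

which contradicts $z\in T$. If $s=k+1$ is even, the same contradiction follows from

$$0=\lambda\Big(\sum_{t_i=t_l=z}(\xi_i-\xi_l)^s\Big)=2n_zF_z(v).$$

Thus $s=k+1$ is odd, which means that $s=2\lfloor q\rfloor+1$. Take $v=a_j$ and $J=\{l:a_j\cdot t_l=a_j\cdot z\}$. Since $\sum_{l\in J}\xi_l^s\in\mathcal R$,

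$$0=\lambda\Big(\sum_{t_i=z}\ \sum_{l\in J}(\xi_i-\xi_l)^s\Big)=|J|\,F_z(a_j).$$

This holds for every $j$. Hence $F_z$ alone is a one-point ghost satisfying (6), with cost $s\le n$. ■

**Corollary 3.3.2.** *We have $N_q(\mathbf A)\ge\delta(\mathbf A)$, with equality whenever $\delta(\mathbf A)\le2\lfloor q\rfloor+1$.*

*Proof.* We adapt the argument of Rényi (1952). The two members of a smallest switching pair have no common column. So $\prod_i v\cdot(t_1-t'_i)$ is a nonzero form in $v$, of degree $\psi(\mathbf A)$, vanishing at every $a_j$.

For a ghost and $z\in T$, the form

$$F_z(v)\prod_{z'\in T\setminus\{z\}}v\cdot(z-z')$$

also vanishes at every $a_j$, by (4). Its degree is $s+|T|-1\le s|T|$. Both terms in (5) are therefore at least $\delta(\mathbf A)$. Under the stated condition, a one-point ghost gives equality. ■

**Example.** Suppose that a nonzero cubic form vanishes at all columns of $\mathbf A$, and let $\widetilde F$ be its symmetric trilinear form. With $T=\{0\}$, the kernel (11) is a multiple of

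$$e^{-|y_1+y_2+y_3|^2}\,\widetilde F(y_1-\bar y,\ y_2-\bar y,\ y_3-\bar y).$$

This third-order criterion is integrable and has mean zero as soon as the sources have finite first moments.

# Chapter 4. Generic Mixing Matrices

We now estimate (5) when the entries of $\mathbf A$ are algebraically independent over $\mathbb Q$. We call such a matrix *generic*; Lebesgue-almost every matrix is generic. As in Matoušek et al. (2008), genericity is used to specialize the directions. Here we specialize one entry at a time and track the effect by entropy.

## 4.1 Counting Ties

For a finite set $T\subset\mathbb R^d$, say that $j$ is *tied at* $z\in T$ if $a_j\cdot z=a_j\cdot z'$ for some other $z'\in T$. Put

$$C_d=\frac{d-1+2\log_2d}{\log_2\big(2d/(d+1)\big)}=d+O(\log d).$$

**Lemma 4.1.1.** *Let $\mathbf A$ be generic and let $T$ be finite and nonempty. The average over $z\in T$ of the number of indices tied at $z$ is at most $C_d\log_2|T|$.*

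*Proof.* Let $H$ denote Shannon entropy, with natural logarithms. For a finitely valued random vector $Z\in\mathbb C^d$, put $w(Z)=1-\max_z\mathbb P(Z=z)$. With $g(w)=w+w\log(1/w)$, define

$$\Gamma(Z)=\sum_{l<d}H(Z_l)+(\log_2d)\big[2H(Z)-g(w(Z))\big].$$

Each of the two terms of $g(w(Z))$ is at most $H(Z)$. Hence

$$0\le\Gamma(Z)\le(d-1+2\log_2d)H(Z).$$

*Step 1: a stronger claim.* Assign to each $j$ a stage $\kappa_j\in\{1,\dots,d\}$. A *$j$-link* is a pair of distinct points $z,z'\in\mathbb C^d$ such that

$$z_l=z_l'\quad(l<\kappa_j),\qquad \sum_{l\ge\kappa_j}a_{lj}(z_l-z'_l)=0.$$

There are no $j$-links if $\kappa_j=d$. Let $\nu_j$ be a nonnegative measure on $j$-links, both of whose marginals are bounded by the law of $Z$. With $|\nu_j|$ its mass and $c=\log(2d/(d+1))$, we claim that

$$c\sum_j|\nu_j|\le\Gamma(Z). \tag{15}$$

To deduce the lemma, take all stages equal to one and $Z$ uniform on $T$. In each class of $r\ge2$ points sharing a value of $a_j\cdot z$, give every ordered pair of distinct points mass $1/(|T|(r-1))$. Then $|\nu_j|$ is the fraction of points at which $j$ is tied.

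*Step 2: specialization.* We prove (15) by induction on $|\operatorname{supp}Z|+\sum_j(d-\kappa_j)$. It holds if all $\nu_j$ vanish. Otherwise fix $j$ with $\nu_j\ne0$, and put $l=\kappa_j<d$.

Let $\mathbb F$ be the field generated by the entries other than $a_{lj}$. Consider the homomorphism $\mathbb F[1/a_{lj}]\to\mathbb C$ that fixes $\mathbb F$ and sends $1/a_{lj}$ to zero. It extends to a homomorphism $\theta:\mathcal O\to\mathbb C$ on a valuation ring $\mathcal O$ of $\mathbb C$ (Appendix A.4).

Translations and nonzero scalar multiples preserve links and $\Gamma$. Translate one support point to zero, and divide by a coordinate of least valuation among all support points. The support then lies in $\mathcal O^d$, and contains zero and a point with a coordinate equal to one. Thus $U=\theta(Z)$ is nonconstant.

Divide the links into three types.

- Links with $\theta z=\theta z'$ are links for a conditional law of $Z$ given $U$. These laws have smaller support.
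- Links with $\theta z\ne\theta z'$, which either have index other than $j$ or satisfy $z_l=z'_l$, map to links for $U$ with $\kappa_j$ increased by one.
- The remaining links are $j$-links with $\theta z\ne\theta z'$ and $z_l\ne z'_l$. Dividing their defining equation by $a_{lj}$ shows that $\theta z_l=\theta z_l'$. Let $\beta$ be their mass.

Induction gives $c\sum_i|\nu_i|\le\Gamma(U)+\mathbb E\Gamma(Z\mid U)+c\beta$. The chain rule gives

$$\Gamma(Z)-\Gamma(U)-\mathbb E\Gamma(Z\mid U)\ge J+(\log_2d)\Delta,$$

where $J=I(Z_l;U\mid U_l)\ge0$ is a conditional mutual information and

$$\Delta=g(w(U))+\mathbb Eg(w(Z\mid U))-g(w(Z)).$$

Put $w_1=w(U)>0$ and $w_2=\mathbb Ew(Z\mid U)$. It remains to prove

$$\Delta\ge(\log2)\min(w_1,w_2),\qquad c\beta\le J+(\log d)\min(w_1,w_2). \tag{16}$$

*Step 3: the first inequality.* Let $u^*$ be a mode of $U$. Put $\eta=w(Z\mid U=u^*)$ and $x=(1-w_1)\eta\le w_2$. Then both $w(Z)$ and $\eta$ are at most $w_1+x\le1$. On $[0,1]$, the function $g$ is increasing and $g(w)\ge w$. Therefore

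$$\begin{aligned}\Delta&\ge g(w_1)+(1-w_1)g(\eta)-g(w_1+x)+w_2-x\\&\ge w_1\log(1+x/w_1)+w_2-x\\&\ge(\log2)\min(w_1,x)+w_2-x\ \ge\ (\log2)\min(w_1,w_2).\end{aligned}$$

*Step 4: the second inequality.* Every link of the third type has an endpoint outside $\{U=u^*\}$, so $\beta\le2w_1$. Since $2c\le\log d$, this gives $c\beta\le w_1\log d$.

Let $\hat y(u)$ be a conditional mode of $Z_l$ given $U=u$. Then $\mathbb P(Z_l\ne\hat y(U))\le w_2$. For $y$ in the support of $Z_l$, define

$$r(y)=\mathbb E\big[d^{-\mathbf 1\{y\ne\hat y(U)\}}\mid U_l=\theta y\big]\le1.$$

With $\mathsf p$ denoting conditional probability mass functions,

$$\mathbb E\left[\frac{d^{-\mathbf 1\{Z_l\ne\hat y(U)\}}\,\mathsf p(U\mid U_l)}{r(Z_l)\,\mathsf p(U\mid Z_l)}\right]\le1.$$

Jensen's inequality yields $-\mathbb E\log r(Z_l)\le J+w_2\log d$.

On a link of the third type, $r(z_l)+r(z_l')\le1+1/d$, and hence $-\frac12[\log r(z_l)+\log r(z'_l)]\ge c$. Integrating and using the bounds on the marginals gives $c\beta\le-\mathbb E\log r(Z_l)$. This proves (16). ■

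## 4.2 The Transition in the Number of Sources

Let $D_s=\binom{s+d-1}{d-1}$ be the dimension of the space of forms of degree $s$.

**Theorem 4.2.1.** *Let $\mathbf A$ be generic, with $m\ge d\ge2$. Let $q\ge0$, $k=\lfloor2q\rfloor$ and $r=2\lfloor q\rfloor+1$.*

1. *If $m<D_r$, then $N_q(\mathbf A)=\min\{s:D_s>m\}\le r$.*
2. *If $m\ge D_r$, then with $M=m-D_k+1$,*

$$2^{M/C_d-1}\ \le\ N_q(\mathbf A)\ \le\ \max(k,1)\,2^{\lceil M/(d-1)\rceil}.$$

*Proof.* Evaluate the monomials of degree $s$ at any $D_s$ columns. The resulting determinant is a nonzero integer polynomial in their entries. So a nonzero form of degree $s$ vanishes at no more than $D_s-1$ columns of a generic matrix. Conversely, any $D_s-1$ columns admit such a form. Hence $\delta(\mathbf A)=\min\{s:D_s>m\}$, and Corollary 3.3.2 gives part 1.

In part 2 there is no one-point ghost of degree at most $r$. Any ghost satisfying (6) therefore has degree at most $k$. If $j$ is not tied at $z\in T$, then $F_z(a_j)=0$ by (4). Thus at least $M$ indices are tied at each point, and Lemma 4.1.1 gives $|T|\ge2^{M/C_d}$.

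The columns of a smallest switching pair form a set of at most $2\psi(\mathbf A)$ points, with all $m\ge M$ indices tied at each point. Hence $2\psi(\mathbf A)\ge2^{M/C_d}$. The lower bound follows from (5).

For the upper bound, split $M$ of the columns into $g=\lceil M/(d-1)\rceil$ groups of size at most $d-1$. Choose a nonzero vector orthogonal to each group, and form $\mu$ as in (3).

If $k=0$, then $M=m$ and $\mu$ gives a switching pair. If $k\ge1$, take a nonzero form $F$ of degree $k$ vanishing at the other $D_k-1$ columns. The forms $F_z=\mu(\{z\})F$ on the support of $\mu$ make a ghost of cost at most $k2^g$. ■

**Example 1.** Take $d=20$ and $q=1$, so that $D_2=210$, $D_3=1540$ and $C_{20}<29.8$. For a generic matrix with $1539$ sources, the least order is $3$. With $1540$ sources, it exceeds $10^{13}$.

**Example 2.** For $d=2$ and pairwise linearly independent columns, $\delta(\mathbf A)=m$. Thus $N_q(\mathbf A)=m$ once $q\ge\lfloor m/2\rfloor$. For smaller $q$ and generic $\mathbf A$, the least order is at least $2^{(m-\lfloor2q\rfloor)/7.3-1}$.

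Genericity cannot be dropped. For equally spaced directions, alternate vertices of a regular $2m$-gon form a switching pair, so $N_q(\mathbf A)=m$ for every $q$.

# Chapter 5. Discussion

## 5.1 Limitations and Open Questions

The lower bounds apply to exactly similar tests, unbiased tests, and kernels whose mean is exactly zero. They do not exclude conservative tests or consistent estimators at smaller sample sizes. Alternatives are assumed to have densities, and the model has no separate noise term. We have not bounded the size of the confidence regions in Section 2.3.

Formula (5) is exact, but its generic evaluation leaves a gap between $d-1$ and $C_d$ in the exponent. We also leave open the least order of a nontrivial null kernel whose mean is nonnegative under all densities with $q$ moments, as that of a distance must be. It lies between $N_q(\mathbf A)$ and $2N_q(\mathbf A)$, since a null kernel can be multiplied by an independent copy of itself.

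## 5.2 Conclusion

In noise-free ICA with a mixing matrix of full row rank, all bounded null kernels are generated by pairs of identically distributed linear statistics. This extends the permutation principle to sources that cannot be recovered. Under $q$ moments, the least order is attained by a switching pair or by the kernel (11). For generic matrices it is at most $2\lfloor q\rfloor+1$ below an explicit number of sources, and grows exponentially from there.

# Appendix A. Supplemental Results

## A.1 Integrability and Growth

Condition (2) implies integrability under every density with a finite $q$-th moment. Conversely, suppose that $\int|h|f^{\otimes n}$ is finite for every nonnegative $f\in L^1((1+|y|)^q\,dy)$.

These integrals are bounded on the unit ball. Otherwise, choose $f_r$ in that ball with integral at least $r2^{rn}$; then $f=\sum_r2^{-r}f_r$ gives a contradiction. Taking $f$ to be an average of $n$ normalized indicators of small cubes, Lebesgue differentiation gives (2) almost everywhere.

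## A.2 Distributions Supported on a Subspace

A compactly supported distribution with support in a subspace $L$ is a finite sum of terms $u_\gamma\otimes\partial^\gamma\epsilon_0$. Here $u_\gamma$ is a compactly supported distribution on $L$, and the derivatives act in $L^\perp$ (Hörmander, 1983, Theorem 2.3.5). Its inverse Fourier transform is therefore a polynomial in the $L^\perp$ variable.

## A.3 Symmetric Polynomials in Vectors

The real polynomials in $\tau_1,\dots,\tau_n\in\mathbb R^d$ that are invariant under $S_n$ are generated by the sums $\sum_i(v\cdot\tau_i)^s$, with $v\in\mathbb R^d$ and $1\le s\le n$. This follows from Weyl (1939, Chapter II, §3) and Newton's identities. For a product of symmetric groups acting on disjoint blocks, the invariants of the separate blocks generate all invariants.

## A.4 Extension to a Valuation Ring

A homomorphism from a subring of a field $\mathbb K$ into an algebraically closed field extends to a valuation ring of $\mathbb K$. This is a subring containing $x$ or $1/x$ for every nonzero $x\in\mathbb K$ (Atiyah & Macdonald, 1969, Theorem 5.21).
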